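# Mixture-Weighted Ensemble Kalman Filter without Resampling: Convergence Uniformly in Time and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ensemble Kalman filter (EnKF) can follow an unstable signal indefinitely, but for nonlinear models it converges to the wrong distribution. Importance weights remove this bias on a finite horizon. We show that a weighted EnKF can be stable and consistent at once, and that resampling can prevent this.

We leave the stochastic EnKF unchanged and attach mixture weights that are carried forward but never act on the ensemble. If the EnKF recursion is stable, the weighted ensemble approximates the Bayesian filter with root mean square error $C/\sqrt N$, for data generated by the model. The constant is independent of time and, for smoothing dynamics with trace-class noise, of the state dimension. The drift may be unbounded, unstable and far from linear, and the gain may depend on the ensemble. The proof rests on the fact that the true signal is itself an EnKF trajectory, whatever the gain.

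In contrast, all six resampling schemes of Klebanov, Schillings and Wrischnig diverge almost surely, for every ensemble size, on a scalar linear–Gaussian model covered by our convergence theorem.

**Keywords.** Data assimilation • Ensemble Kalman filter • Mixture importance sampling • Time-uniform convergence • Filter divergence

**2020 Mathematics Subject Classification.** 60G35 • 62M20 • 65C35 • 65C05

## 1 Introduction

A filter for a hidden state $x_t\in\mathbb R^d$, observed through $Y_t=(y_1,\dots,y_t)$, has two tasks. It should approximate the right distribution, $\pi_t=p(x_t|Y_t)$, and it should keep doing so when the dynamics are unstable and $t$ is large. Particle filters address the first task by weighting and resampling. The EnKF addresses the second by pulling each member towards the data.

Klebanov, Schillings and Wrischnig (2026), cited below as KSW, combine the two mechanisms. They regard the EnKF analysis ensemble as a sample from a Gaussian mixture, reweight it in one of six ways, and resample. Their error bound is $c_t/\sqrt N$ with $c_t\ge2^t$. It requires finite weight variance, which they verify for bounded drift and linear observations. This leaves open whether the combined filter inherits the long-time stability of the EnKF.

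The answer depends on the resampling step; see Table 1.1.

**Table 1.1.** Three ways of using the EnKF update.

| | No weights | Weights and resampling | Weights only (Algorithm 1) |
|---|---|---|---|
| Consistent for nonlinear models | no | on a finite horizon, given finite weight variance | uniformly in time, given stable gains |
| Unstable model of Theorem 7.1 | stable | diverges almost surely | error $C/\sqrt N$ at all times |

Weights that never act on the ensemble can only succeed if the ensemble already covers the posterior, including its tails. A biased filter has no obvious reason to do so. The reason we find is specific to perturbed observations. The signal solves the EnKF recursion with perturbations that have the same law as those of the members. A stable recursion therefore keeps a member close to the signal whenever their recent perturbations are close. Coverage becomes a question about independent Gaussian vectors, in which neither the nonlinearity nor the gain appears.

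**Contributions.**

- **(C1) Convergence uniformly in time and dimension.** A stable stochastic EnKF with mixture weights converges to the Bayesian filter at the Monte Carlo rate, with a constant independent of $t$ and $d$ (Theorem 6.1). No particles are added and no proposal is modified.
- **(C2) Likelihood estimation.** The same weights give an unbiased likelihood estimate, for which $N$ proportional to $t$ suffices (Theorem 6.1(b)).
- **(C3) Nonlinear observations.** A state augmentation extends (C1) to nonlinear observation functions and avoids singular proposals (Corollary 6.3).
- **(C4) Divergence under resampling.** For every unstable scalar linear model with sufficiently small model noise, all six schemes of KSW lose the signal at an exponential rate (Theorem 7.1).

**Outline.** Sections 2 and 3 cover related work and notation. Section 4 collects two inequalities for mixture proposals. Section 5 introduces the algorithm and the assumptions. Sections 6 and 7 treat convergence and divergence, and Section 8 concludes. Auxiliary results are proved in the appendices.

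## 2 Related Work

The weighted EnKF goes back to Papadakis et al. (2010). Mixture denominators are the balance heuristic of Veach and Guibas (1995). Our weight recursion is an instance of the marginal particle filter of Klaas et al. (2005), analysed on finite horizons by Crucinio and Johansen (2023). Morzfeld et al. (2017) attach marginal weights to an EnKF in order to study their collapse. Thus the form of the weights is known, and our contribution is their long-time analysis.

Time-uniform particle bounds are classical under strong mixing (Del Moral and Guionnet, 2001). On noncompact spaces there are bounds on asymptotic variances (Whiteley, 2013; Douc et al., 2014), time-averaged consistency (van Handel, 2009), and uniform approximations for sufficiently informative observations (Oudjane and Rubenthaler, 2005; Heine and Crisan, 2008). Caffarel et al. (2024) obtain a uniform rate $N^{-\beta/2}$, $\beta\le1$, under Lyapunov conditions. They also show that the standard particle method can diverge for unstable dynamics. The preprint arXiv:2612.36283 reaches $N^{-1/2}$ under Lyapunov and ground-state conditions, and Del Moral and Gerber (2026) give estimates that allow unstable transitions. These works concern particle systems with selection. We know of no time-uniform result for an ensemble that is driven by Kalman gains and only weighted afterwards.

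Long-time results for the EnKF either bound its distance to the signal (Kelly et al., 2014; Sanz-Alonso and Waniorek, 2024) or concern linear models (Del Moral and Horton, 2023). Near linearity, the EnKF is close to the Bayesian filter on finite horizons, with a bias that persists as $N\to\infty$ (Calvello et al., 2024). Our constants depend on an intrinsic dimension in the sense of Agapiou et al. (2017), so they do not contradict the collapse results of Bengtsson et al. (2008).

Three ideas in the proofs are borrowed. That perturbed members imitate the true error is the usual second-moment justification of the stochastic EnKF (Burgers et al., 1998; Berre et al., 2006); we use it pathwise. Lemma A.3 is the change of measure behind conditional sequential Monte Carlo (Andrieu et al., 2010). Lemma A.4 adapts the two-copy argument of Kleptsyna and Veretennikov (2008) and Douc et al. (2009).

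## 3 Notation

We write $|z|$ for the Euclidean norm, $|z|_Q^2=z^\top Q^{-1}z$, and $\|A\|$ for the operator norm. The density of $\mathcal N(0,Q)$ is $\varphi_Q$. For random probability measures,
$$d(\mu,\mu')=\sup_{|g|\le1}\big(\mathbb E|\mu(g)-\mu'(g)|^2\big)^{1/2},$$
with the supremum over measurable $g$. Unlike in KSW, the expectation includes the observations, which are generated by the model.

We use two standard inequalities. For a standard Gaussian vector $\xi$ and $A\succeq0$,
$$\mathbb P\big(\xi^\top A\xi>2\operatorname{tr}A+4\|A\|u\big)\le e^{-u}.\tag{3.1}$$
For martingale differences $D_s$ and $r\ge2$, the inequalities of Burkholder and Minkowski give
$$\Big\|\sum_sD_s\Big\|_r^2\le C_r\sum_s\|D_s\|_r^2.\tag{3.2}$$
In Section 6 and Appendix A, $c$ and $C$ are positive constants that depend only on the numbers $L,\lambda$ of Section 5.

## 4 Importance Sampling with Mixture Proposals

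The second moment of a mixture weight is at most the *harmonic* mean of the second moments for its components. A few good components are therefore enough. This is the case $\alpha=1$ of the reverse Minkowski inequality.

**Lemma 4.1.** *Let $\alpha>0$, let $\mathsf m$ be a nonzero measure, and put $\|q\|_{-\alpha}=(\int q^{-\alpha}\,d\mathsf m)^{-1/\alpha}$. For positive functions $q_\theta$ and a probability measure $\mu$,*
$$\Big\|\int q_\theta\,\mu(d\theta)\Big\|_{-\alpha}\ge\int\|q_\theta\|_{-\alpha}\,\mu(d\theta).$$

**Proof.** Put $c_\theta=\|q_\theta\|_{-\alpha}$ and discard the components with $c_\theta=0$. Apply Jensen's inequality for $u\mapsto u^{-\alpha}$ to the average of $q_\theta/c_\theta$ with weights proportional to $c_\theta\,\mu(d\theta)$. Then integrate against $\mathsf m$. ∎

The next lemma counts good components. The size of $A$ affects the constant, but an exponent above one is always available.

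**Lemma 4.2.** *Let $\xi,\xi^{(1)},\dots,\xi^{(N)}$ be independent standard Gaussian vectors. Let $A\succeq0$ with $\operatorname{tr}A\le a$, where $a\ge1$, and let $1\le\alpha\le1+1/(2a)$. Put*
$$k_i=\exp\big(-\tfrac12(\xi-\xi^{(i)})^\top A(\xi-\xi^{(i)})\big),\qquad k_A(\xi)=\mathbb E[k_1|\xi].$$
*Then, for every vector $b$,*
$$\mathbb E\big[k_A(\xi)^{-\alpha}e^{\langle b,\xi\rangle}\big]\le2e^{2a+(1+a)|b|^2},\qquad
\mathbb E\Big[\Big(\frac N{1+\sum_ik_i}\Big)^{\alpha}\Big]\le4e^{2a}.$$

**Proof.** With $B=A(I+A)^{-1}$ we have $k_A(\xi)=\det(I+A)^{-1/2}e^{-\xi^\top B\xi/2}$. The first expectation therefore equals
$$\det(I+A)^{\alpha/2}\det(I-\alpha B)^{-1/2}\exp\big(\tfrac12b^\top(I-\alpha B)^{-1}b\big).$$
Now use $I-\alpha B=(I-(\alpha-1)A)(I+A)^{-1}$, $(\alpha-1)\operatorname{tr}A\le\frac12$ and $\det(I+A)\le e^a$.

Given $\xi$, the $k_i$ are i.i.d. in $[0,1]$. Their sum is dominated in convex order by a binomial variable $X$ with parameters $N$ and $k_A(\xi)$, and
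$$\mathbb E(1+X)^{-2}\le\mathbb E\frac2{(X+1)(X+2)}\le\frac2{(Nk_A(\xi))^2}.$$
Since $\alpha\le2$, Jensen's inequality and the first bound with $b=0$ give the second. ∎

## 5 The Filtering Problem and the Weighted EnKF

Let $f$ be continuous and consider
$$x_t=f(x_{t-1})+\eta_t,\qquad y_t=Hx_t+\epsilon_t\in\mathbb R^m.\tag{5.1}$$
Here $x_0\sim p_0=\mathcal N(m_0,\Sigma_0)$, $\eta_t\sim\mathcal N(0,Q)$ and $\epsilon_t\sim\mathcal N(0,R)$ are independent, with positive definite covariances. Put $\ell_t(z)=\varphi_R(y_t-Hz)$.

The gain $K_t$ may be any measurable function of $Y_{t-1}$ and the ensembles up to time $t-1$. The main example is the previous-ensemble gain of KSW,
$$K_t^{\mathsf p}=\hat C_tH^\top(H\hat C_tH^\top+R)^{-1},\qquad \hat C_t=\operatorname{Cov}^{\mathsf{emp}}\big[(f(x_{t-1}^{(i)}))_{i=1}^N\big]+Q,$$
where the empirical covariance is normalized by $N-1$. Inflation and localization are allowed.

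**Algorithm 1 (EnKF with mixture weights, no resampling).** Draw $x_0^{(i)}\sim p_0$ independently and set $w_0^{(i)}=1/N$. For $t=1,2,\dots$:

1. **EnKF step.** With fresh perturbations $\eta_t^{(i)}\sim\mathcal N(0,Q)$ and $\tilde\epsilon_t^{(i)}\sim\mathcal N(0,R)$, set
$$x_t^{(i)}=(I-K_tH)\big(f(x_{t-1}^{(i)})+\eta_t^{(i)}\big)+K_t\big(y_t+\tilde\epsilon_t^{(i)}\big).\tag{5.2}$$
2. **Proposals.** Set $q_t^{\mathsf{mix}}=N^{-1}\sum_iq_t^{(i)}$, where
$$q_t^{(i)}=\mathcal N\big((I-K_tH)f(x_{t-1}^{(i)})+K_ty_t,\ \Sigma_{K_t}\big),\qquad\Sigma_K=(I-KH)Q(I-KH)^\top+KRK^\top.$$
3. **Weights.** Set $w_t^{(i)}=v_t^{(i)}/\sum_jv_t^{(j)}$, where
$$v_t^{(i)}=\frac{\ell_t(x_t^{(i)})\sum_jw_{t-1}^{(j)}\,\varphi_Q\big(x_t^{(i)}-f(x_{t-1}^{(j)})\big)}{N\,q_t^{\mathsf{mix}}(x_t^{(i)})}.$$
4. **Output.** Return $\hat\pi_t=\sum_iw_t^{(i)}\delta_{x_t^{(i)}}$ and $\hat Z_t=\prod_{k=1}^t\sum_iv_k^{(i)}$.

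The matrix $\Sigma_K$ is positive definite for every $K$. A step costs $N$ model runs and $O(N^2)$ density evaluations, as does the scheme $\mathtt{MM}^{\mathsf{str}}_{\mathsf p}$ of KSW. The difference is that the old weights enter only the numerator.

Fix $L\ge1$ and $\lambda\in(0,1)$.

**Assumption 5.1 (model).** The numbers $\operatorname{tr}Q$, $\operatorname{tr}\Sigma_0$ and $m$ are at most $L$, and for all $z,z'$,
$$|Hz|_R\le L|z|,\qquad |Q^{-1}(f(z)-f(z'))|\le L(1+|z-z'|).$$

In fixed dimension this only asks that $f$ be Lipschitz up to an additive constant. As $d\to\infty$ it asks that $f$ be smoothing. It implies
$$|f(z)-f(z')|\le L^2(1+|z-z'|),\qquad|f(z)-f(z')|_Q^2\le2L^3(1+|z-z'|^2).\tag{5.3}$$

**Definition 5.2.** A sequence of gains $K_1,\dots,K_t$ is *stable* if the following two conditions hold.

- $|K_te|_Q\le L|e|_R$ for all $e\in\mathbb R^m$.
- For $0\le j\le t$, any two solutions $z,z'$ of (5.2) on $[j,t]$ with the same data and arbitrary perturbations satisfy
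$$|z_t-z_t'|^2\le L\lambda^{t-j}|z_j-z_j'|^2+L\sum_{k=j+1}^t\lambda^{t-k}\big(1+|\eta_k-\eta_k'|^2+|\tilde\epsilon_k-\tilde\epsilon_k'|_R^2\big).$$

Let $\mathcal E_t$ be the event that the first $t$ gains of the EnKF form a stable sequence. For $t\le0$ it is the sure event.

**Assumption 5.3 (EnKF).** $\mathbb P(\mathcal E_t^c)\le LN^{-2}$ for all $t$.

This concerns the unweighted EnKF alone. It says nothing about the distance between the ensemble and the posterior.

**Proposition 5.4.** *Under Assumption 5.1, Assumption 5.3 holds in each of the following cases, with a larger $L$ and some $\lambda<1$ that do not depend on $N$.*

*(a) $|Q^{-1}f|\le L$ and $K_t=K_t^{\mathsf p}$.*

*(b) $f(z)-Fz$ is bounded, and $K_t=K$ is constant with $(I-KH)F$ of spectral radius less than one. Such a gain exists whenever $(F,H)$ is detectable.*

*(c) $H$ returns the coordinates along the $m$ leading orthonormal eigenvectors of $Q$, $R=\sigma^2I$, and*
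$$K_t=H^\top C_t(C_t+R)^{-1},\qquad C_t=H\hat C_tH^\top+\vartheta I,\qquad\vartheta\ge0.$$
*Moreover $L_f\big(\mu_1\sigma^2/(\sigma^2+\vartheta)+\mu_{m+1}\big)<1$. Here $\mu_1\ge\mu_2\ge\cdots$ are the eigenvalues of $Q$, $\mu_{d+1}=0$, and $L_f$ is a constant for the condition on $f$ in Assumption 5.1.*

*(d) $d=m=1$, $f(z)=az$ with $a\ne0$, $H=1$ and $K_t=K_t^{\mathsf p}$.*

*In (a) the new constants depend only on $L$. In (c) they depend only on $L,\sigma,\mu_m$ and the margin in the stated inequality.*

The proof is in Appendix B. For $m=d$, case (c) is the EnKF with additive inflation.

**Example 5.5.** Let $f$ be the time-one map of a $d$-mode Fourier–Galerkin truncation of $\partial_\tau u=\Delta u+\phi(u)$ on the circle, where $\phi$ is globally Lipschitz. Let $Q=\Sigma_0=(1-\Delta)^{-3/4}$, which has finite trace. We have $\|Q^{-1}e^{\tau\Delta}\|\le C\tau^{-3/4}$ for $\tau\le1$. The variation-of-constants formula and Gronwall's lemma then bound $L_f$ independently of $d$. Hence case (c) applies at every resolution, with one fixed number of observed modes and one fixed inflation. The dynamics may be exponentially unstable, as for $\phi(u)=5u+3\sin u$.

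## 6 Convergence Analysis

Besides $\hat\pi_t$, we consider the estimate $\hat\pi_t^+\propto\sum_iw_t^{(i)}p(y_{t+1}|x_t^{(i)})\,\delta_{x_t^{(i)}}$ of $\pi_t^+=p(x_t|Y_{t+1})$.

**Theorem 6.1.** *Under Assumptions 5.1 and 5.3 there is a constant $C$, depending only on $L$ and $\lambda$, such that the following hold for all $N\ge2$.*

*(a) The error is bounded uniformly in time:*
$$\sup_{t\ge0}d(\hat\pi_t,\pi_t)\le\frac C{\sqrt N},\qquad\sup_{t\ge0}d(\hat\pi_t^+,\pi_t^+)\le\frac C{\sqrt N}.$$

*(b) $\mathbb E[\hat Z_t|Y_t]=p(Y_t)$, and for $0<\varepsilon\le1$,*
$$\mathbb P\big(|\hat Z_t/p(Y_t)-1|>\varepsilon\big)\le\frac{C(t+1)}{N\varepsilon^2}.$$

**Proof.** We compare the algorithm with an ideal version that is started from the true filter about $\log N$ steps earlier. The estimates are supplied by Appendix A.

*Path measures.* Fix $t$, $T\in\{t,t+1\}$ and $|g|\le1$. Let $(\hat\pi,\pi)$ be $(\hat\pi_t,\pi_t)$ if $T=t$, and $(\hat\pi_t^+,\pi_t^+)$ otherwise. For a path $z=(z_0,\dots,z_{t+1})$, write $g$ for $g(z_t)$ and put $\bar g=g-\pi(g)$. Given $Y_T$, the signal path has density
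$$p(z)\propto p_0(z_0)\prod_{k=1}^{t+1}\varphi_Q(z_k-f(z_{k-1}))\prod_{k=1}^T\ell_k(z_k).$$

Let $\mathcal F_s$ be generated by $Y_T$ and the ensembles up to time $s$, and put $q_0^{(i)}=p_0$. Given $\mathcal F_{s-1}$, the members $x_s^{(i)}$ are independent with laws $q_s^{(i)}$. Hence
$$\Lambda_s=\sum_i\frac{\delta_{x_s^{(i)}}}{Nq_s^{\mathsf{mix}}(x_s^{(i)})}$$
has conditional mean equal to Lebesgue measure. With $\beta\ge1$ from Lemma A.1, count the members near a point $z$ by
$$\nu_k(z)=\sum_i\exp\big(-\beta|z-x_k^{(i)}|^2\big).$$

Fix a starting time $s_0\in[0,t]$. Let $\chi=1$ if $s_0=0$, and $\chi(z)=\mathbf 1\{\nu_{s_0-1}(z_{s_0-1})\ge1\}$ otherwise. For $s_0-1\le s\le t$ define
$$\Gamma_s(dz)=\chi(z)\,p(z)\prod_{k\in[s_0,s]}\Lambda_k(dz_k)\prod_{k\notin[s_0,s]}dz_k,\qquad M_s=\Gamma_s(1).$$
Then $M_s$ and $\Gamma_s(\bar g)$ are martingales. If $s_0=0$, unrolling the weight recursion gives $\hat\pi(g)=\Gamma_t(g)/M_t$. If also $T=t$, then $M_t=\hat Z_t/p(Y_t)$.

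Let $\tau$ be the first $s\ge s_0-1$ at which $M_s>2$ or $\mathcal E_s\cap\mathcal E_{s+1}$ fails. It is a stopping time because $K_{s+1}$ is $\mathcal F_s$-measurable. Lemma A.5 gives $r>2$ with
$$\mathbb E[1-M_{s_0-1}]\le\frac CN,\qquad\|M_{\tau\wedge t}-M_{s_0-1}\|_r^2\le\frac{C(t-s_0+1)}N.\tag{6.1}$$

*Part (b).* Take $s_0=0$ and $T=t$. Unbiasedness is the martingale property. If $\mathcal E_1,\dots,\mathcal E_t$ hold and $|M_{\tau\wedge t}-1|\le\varepsilon$, then $\tau\wedge t=t$. The bound follows from (6.1), Markov's inequality and Assumption 5.3.

*Part (a).* Take $s_0=\max(0,t-n)$ with $n=\lceil C_1\log N\rceil$, where $C_1$ is chosen below. Errors are at most $2$, so we may assume that $N$ is large. Then $\mathcal E_{s_0}\cap\dots\cap\mathcal E_t$ has positive probability, and so:

> $(\ast)$ there are deterministic gains $K_1,\dots,K_t$ such that $K_1,\dots,K_k$ is stable for every $k\in[s_0,t]$.

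Let $G$ be the event that $\mathcal E_{s_0-1},\dots,\mathcal E_t$ hold, $M_{s_0-1}\ge\frac34$, and $|M_{\tau\wedge t}-M_{s_0-1}|\le\frac14$. On $G$ we have $\tau\wedge t=t$ and $M_t\ge\frac12$. By (6.1) and $r>2$,
$$\mathbb P(G^c)\le C\big(nN^{-2}+N^{-1}+(n/N)^{r/2}\big)\le C/N.$$
On $G$ we decompose
$$\hat\pi(g)-\pi(g)=\underbrace{\frac{\Gamma_{s_0-1}(\bar g)}{M_t}}_{\text{truncation}}+\underbrace{\frac{\Gamma_{\tau\wedge t}(\bar g)-\Gamma_{s_0-1}(\bar g)}{M_t}}_{\text{sampling}}+\underbrace{\hat\pi(g)-\frac{\Gamma_t(g)}{M_t}}_{\text{memory}}.$$

- Since $\int p\,\bar g=0$, we have $|\Gamma_{s_0-1}(\bar g)|\le2(1-M_{s_0-1})\le2$. By (6.1), the truncation term has mean square at most $C/N$ on $G$.
- Lemma A.5 gives the same bound for the sampling term.
- The memory term vanishes if $s_0=0$, and is always at most $2$. By Lemma A.6, its mean square on $G$ is at most $C/N+CN^{C_2}e^{-cn}$, where $c$ and $C_2$ do not depend on $n$.

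Choosing $C_1=(C_2+1)/c$ completes the proof. ∎

**Remark 6.2.** The rate is sharp: for $f=0$ and $K_t=K_t^{\mathsf p}$, the members are an equally weighted i.i.d. sample from $\pi_t$. No smallness of the nonlinearity is required. By Proposition 5.4(a), the theorem holds for the plain EnKF with any bounded drift.

### 6.1 Nonlinear observation functions

Let $y_t=h(x_t)+\epsilon_t$ for $t\ge0$, with $h$ continuous. The proposals that KSW use in this case are singular when $m<d$. A variant of the usual state augmentation avoids this.

Split $\epsilon_t=\epsilon_t'+\epsilon_t''$ into independent $\mathcal N(0,R/2)$ parts, and put
$$\mathbf x_t=\big(x_t,\ h(x_{t-1})+\epsilon_{t-1}'\big),\qquad\mathbf y_t=y_{t-1}.$$
The second block of $\mathbf x_0$ is an independent $\mathcal N(0,R/2)$ variable. This is a model of the form (5.1), with drift $(f,h)$, model noise covariance $\operatorname{diag}(Q,R/2)$, observation matrix $(0,I)$ and observation noise covariance $R/2$. Its proposals are nondegenerate for all $m,d,N$.

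**Corollary 6.3.** *Run Algorithm 1 on the augmented model, under Assumptions 5.1 and 5.3 for that model. Let $x_t^{(i)}$ be the first block of member $i$. Then the probability measure proportional to*
$$\sum_iw_t^{(i)}\varphi_R\big(y_t-h(x_t^{(i)})\big)\,\delta_{x_t^{(i)}}$$
*is within $d$-distance $C/\sqrt N$ of $p(x_t|y_0,\dots,y_t)$, uniformly in $t$.*

**Proof.** We have $p(\mathbf y_{t+1}|\mathbf x_t)=\varphi_R(y_t-h(x_t))$, so this is the bound for $\hat\pi_t^+$. ∎

By Proposition 5.4(a), this covers the plain gain when $f$ and $h$ are bounded. By Proposition 5.4(b), it covers bounded perturbations of any detectable linear pair, since augmentation preserves detectability.

## 7 Divergence under Resampling

We now consider Algorithm 2 of KSW for linear observations. It performs (5.2) with $K_t=K_t^{\mathsf p}$ to obtain points $\tilde x_t^{(i)}$, weights them by $\check p_t^{(i)}/\check q_t^{(i)}$, and applies systematic resampling.

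The target $\check p_t^{(i)}$ is $\ell_t\,\varphi_Q(\cdot-f(x_{t-1}^{(i)}))$ or its average over $i$. The proposal $\check q_t^{(i)}$ is the conditional law of $\tilde x_t^{(i)}$ or its average over $i$. The admissible pairs are $\mathtt{II}$, $\mathtt{MI}$ and $\mathtt{MM}^{\mathsf{str}}$, where the letters indicate an individual or mixture target and proposal. Conditioning on either the previous or the forecast ensemble gives six schemes.

**Theorem 7.1.** *Let $d=m=1$, $f(z)=az$, $H=1$ and $\varrho=Q/R$. Suppose that*
$$\gamma:=\log|a|-\log\Big(1+\varrho+4a^2\varrho\log\big(2e(1+1/\varrho)\big)\Big)>0.$$
*Then, for each of the six schemes and every $N\ge2$,*
$$\liminf_{t\to\infty}\frac1t\log\min_i|x_t^{(i)}-x_t|\ge\gamma\qquad\text{almost surely.}$$

For any $|a|>1$ the condition holds when $\varrho$ is small; $a=2$, $\varrho=1/200$ is an example. On the same model and with the same gain formula, Algorithm 1 has error $C/\sqrt N$ at all times, by Proposition 5.4(d).

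The cause is a feedback loop. A large innovation concentrates the weights, resampling removes the spread, and the resulting gain is too small to reduce the innovation.

**Proof.** Constants may now depend on $a,Q,R,N$. Let $\bar x_t$ and $V_t$ be the empirical mean and variance after resampling, and let $\delta_t=y_t-a\bar x_{t-1}$. Then
$$1-K_t=\frac R{a^2V_{t-1}+Q+R}.$$

Lemma C.1 provides variables $\Xi_t\ge1$ and i.i.d. variables $\sigma_t^2$. The latter depend only on the algorithm's random inputs at time $t$. Given the signal, the observations and the earlier steps, $\Xi_t>u$ has probability at most $C/u$. Moreover $|x_t^{(i)}-\bar x_t|\le C\Xi_t$, and
$$|\delta_{t+1}|\ge|a|(1-K_t)|\delta_t|-C\big(\Xi_t+|\epsilon_t|+|\eta_{t+1}|+|\epsilon_{t+1}|\big),\tag{7.1}$$
$$|\delta_t|\ge C_*(\Xi_{t-1}+\Xi_t)^5\ \Longrightarrow\ V_t\le\sigma_t^2\qquad(t\ge2).\tag{7.2}$$
Put $g_t=|a|R/(a^2\sigma_t^2+Q+R)$. Lemma C.2 and Jensen's inequality give $\mathbb E\log g_t\ge\gamma$.

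Fix $\gamma'\in(0,\gamma)$. Condition on the history up to an arbitrary time, and relabel that time as $0$. Consider the events
$$B=\big\{\Xi_1\le u,\ |a(x_1-\bar x_1)+\eta_2|\ge A\big\},$$
$$B'=\Big\{\Xi_k+|\epsilon_k|+|\eta_{k+1}|\le uk^2\ \text{ and }\ \sum_{j=2}^k\log g_j\ge\gamma'k-u\ \text{ for all }k\ge2\Big\}.$$
Choose $u$ large, independently of $A$ and of the history. Then $B$ has probability at least $\frac12\mathbb P(\eta_2\ge A)$. By a union bound and the strong law of large numbers, $B'$ has probability at least $\frac12$, given the history up to time $1$ and $\eta_2$.

On $B\cap B'$ we show by induction that $V_k\le\sigma_k^2$ for all $k\ge2$. Suppose this holds at the times $2,\dots,k-1$. Since $V_1\le Cu^2$,
$$P_l:=\prod_{j=2}^{l-1}|a|(1-K_j)\ge c(u)e^{\gamma'l}\qquad(2\le l\le k).$$
Iterating (7.1) gives
$$|\delta_k|\ge P_k\Big(|\delta_2|-\sum_{l=3}^k\frac{Cul^2}{P_l}\Big)\ge c(u)e^{\gamma'k}\big(A-C(u)\big).$$
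For $A$ large this exceeds $C_*(2uk^2)^5$, whatever $k$. Then (7.2) closes the induction.

On $B\cap B'$ the innovations thus grow at least like $e^{\gamma'k}$, while the noise and the ensemble diameter grow at most polynomially. So the asserted limit inferior is at least $\gamma'$ with conditional probability bounded away from zero, given any finite history. By Lévy's zero–one law this holds almost surely. Let $\gamma'\uparrow\gamma$. ∎

## 8 Conclusion

A stable stochastic EnKF already contains enough information to recover the Bayesian filter. Mixture weights extract it at the Monte Carlo rate, uniformly in time and in the state dimension. Feeding the weights back through resampling can destroy the stability on which this rests.

The result has several limits. The model noise must be nondegenerate, and the error is averaged over data from the model. The constant grows rapidly with $L$, which includes the number of observations, so the theorem says little about spatially extensive systems. Lorenz flows are covered only after a cut-off that enforces Assumption 5.1. We have not verified Assumption 5.3 for the uninflated gain in general partially observed unstable models. Neither theorem addresses the quasi-Monte Carlo schemes of KSW, and we report no numerical experiments.

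## Appendix A: Auxiliary Results for the Proof of Theorem 6.1

We use the notation of that proof. Let $\kappa_s$ be the conditional density of $x_s$ given $(x_{s-1},y_s,x_{s+1})$, or given $x_1$ when $s=0$. Put
$$W_s=\frac{\kappa_s(x_s)}{q_s^{\mathsf{mix}}(x_s)}.$$

**Lemma A.1 (weight moments).** *There are $\alpha_1\in(1,2]$ and $\beta\ge1$, depending only on $L$, such that the following holds for $1\le\alpha\le\alpha_1$. Fix $x_{s-1}$, any ensemble at time $s-1$, and a gain $K$ with $|Ke|_Q\le L|e|_R$ for all $e$. Averaging over $(\eta_s,\epsilon_s,\eta_{s+1})$ gives*
$$\mathbb E[W_s^\alpha]\le C\big(N/\nu_{s-1}(x_{s-1})\big)^\alpha.$$
*Also $\mathbb E[W_0^\alpha]\le C$.*

**Proof.** By Lemma 4.1, with $\mathsf m$ the law of the noise multiplied by $\kappa_s(x_s)^\alpha$, it suffices to show
$$\mathbb E\big[(\kappa_s(x_s)/q_s^{(i)}(x_s))^\alpha\big]\le C\exp\big(C|x_{s-1}-x_{s-1}^{(i)}|^2\big).\tag{A.1}$$

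Let $\iota=H\eta_s+\epsilon_s$, and define
$$v=\Sigma_K^{-1/2}(\eta_s-K\iota),\qquad b=\Sigma_K^{-1/2}(I-KH)\big(f(x_{s-1})-f(x_{s-1}^{(i)})\big).$$
Then $v$ is standard Gaussian and $x_s=\Sigma_K^{1/2}v+(I-KH)f(x_{s-1})+Ky_s$. Since $\Sigma_K\succeq(I-KH)Q(I-KH)^\top$, we have $|b|\le|f(x_{s-1})-f(x_{s-1}^{(i)})|_Q$. Changing variables and using Bayes' formula,
$$\frac{\kappa_s(x_s)}{q_s^{(i)}(x_s)}=\frac{p(y_s,x_{s+1}|v)}{p(y_s,x_{s+1})}\,e^{\langle b,v\rangle+|b|^2/2}.\tag{A.2}$$

We first describe the law of $y_s$ given $v$. Put
$$S=HQH^\top+R,\qquad K_*=QH^\top S^{-1},\qquad\Sigma_*=(Q^{-1}+H^\top R^{-1}H)^{-1},\qquad\Delta=K-K_*.$$
The vector $\eta_s-K_*\iota\sim\mathcal N(0,\Sigma_*)$ is independent of $\iota\sim\mathcal N(0,S)$. Hence $y_s$ given $v$ is Gaussian with covariance
$$S'=(S^{-1}+\Delta^\top\Sigma_*^{-1}\Delta)^{-1}.$$
Its mean is a constant plus $S'^{1/2}Jv$ for some matrix $J$. The law of total covariance gives
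$$\operatorname{tr}J^\top J=\operatorname{tr}(S'^{-1}S)-m=\operatorname{tr}(\Delta^\top\Sigma_*^{-1}\Delta S)\le C.$$
Here we used $S\preceq CR$, $\Sigma_*^{-1}\preceq CQ^{-1}$, $|\Delta e|_Q\le C|e|_R$ and $m\le L$. The same bounds give $\operatorname{tr}\Sigma_K=\mathbb E|\eta_s-K\iota|^2\le C$.

Let $p,p'$ be Gaussian densities with equal covariance whose means are at Mahalanobis distance $\delta$. Then $\int p\,(p/p')^\alpha=e^{\alpha(\alpha+1)\delta^2/2}$. Apply this to $x_{s+1}$ given $(y_s,v)$, using (5.3), and then to $y_s$ given $v$. For $\alpha\le2$ and any $v'$ we obtain
$$\mathbb E\Big[\Big(\frac{p(y_s,x_{s+1}|v)}{p(y_s,x_{s+1}|v')}\Big)^\alpha\,\Big|\,v\Big]\le C\exp\big(\tfrac\alpha2(v-v')^\top A(v-v')\big),$$
where $A=3J^\top J+6L^3\Sigma_K$ has trace at most $C$.

Now $p(y_s,x_{s+1})$ is the standard Gaussian average of $p(y_s,x_{s+1}|v')$ over $v'$. By Lemma 4.1, the conditional $\alpha$-th moment of the fraction on the right of (A.2) is at most $Ck_A(v)^{-\alpha}$. The first bound of Lemma 4.2 and (5.3) give (A.1).

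For $s=0$ use the same argument without $y_s$, with $J=0$, $b=0$, and $\Sigma_0$ in place of $\Sigma_K$. ∎

Call an ensemble *pinned* if it evolves by (5.2), except that after any step a member may be overwritten by the current true state. The gains are computed from the pinned ensemble. The ordinary EnKF is a special case.

**Lemma A.2 (the ensemble covers the signal).** *There is $\alpha\in(1,\alpha_1]$, depending only on $L,\lambda$, such that every pinned ensemble satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_k}\Big(\frac N{1+\nu_k(x_k)}\Big)^\alpha\Big]\le C\qquad\text{for all }k\ge0.$$

**Proof.** For every choice of gains,
$$x_j=(I-K_jH)\big(f(x_{j-1})+\eta_j\big)+K_j(y_j-\epsilon_j).$$
So the signal solves (5.2) with perturbations $(\eta_j,-\epsilon_j)$.

Let $\xi$ collect the standardized versions of $x_0-m_0$ and of these perturbations. Let $\xi^{(i)}$ collect the corresponding draws for member $i$, including those discarded by overwriting. The vectors $\xi,\xi^{(1)},\dots,\xi^{(N)}$ are independent standard Gaussians.

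Apply Definition 5.2 from the last time at which member $i$ was overwritten, or from time $0$ if there is none. On $\mathcal E_k$ this gives
$$|x_k^{(i)}-x_k|^2\le C+(\xi^{(i)}-\xi)^\top A_k(\xi^{(i)}-\xi).\tag{A.3}$$
The matrix $A_k$ is deterministic and block diagonal. Its nonzero blocks are $L\lambda^k\Sigma_0$, and $L\lambda^{k-j}Q$ and $L\lambda^{k-j}I_m$ for $1\le j\le k$. Thus $\operatorname{tr}A_k\le C$.

On $\mathcal E_k$ we therefore have $\nu_k(x_k)\ge c\sum_ik_i$, with $k_i$ as in Lemma 4.2 for $A=2\beta A_k$. The second bound of that lemma finishes the proof. ∎

**Lemma A.3 (change of measure).** *Let $\Psi\ge0$ be a function of a path, of $Y_T$, and of the ensembles up to time $s$. Then*
$$\mathbb E\,\Gamma_s(\Psi)=\mathbb E^*[\chi\Psi],$$
*where the right side is evaluated at the true signal and the following pinned ensemble. At each time $k\in[s_0,s]$, one index $i$ is drawn with probability proportional to $q_k^{(i)}(x_k)$, and that member is overwritten by $x_k$.*

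**Proof.** Write $X$ for the ensemble at time $k$, and $X^{i\leftarrow z}$ for $X$ with member $i$ replaced by $z$. For $\Phi\ge0$,
$$\mathbb E\Big[\int\Phi(z,X)\,\Lambda_k(dz)\,\Big|\,\mathcal F_{k-1}\Big]=\int\sum_i\frac{q_k^{(i)}(z)}{\sum_jq_k^{(j)}(z)}\,\mathbb E\big[\Phi(z,X^{i\leftarrow z})\,\big|\,\mathcal F_{k-1}\big]\,dz.$$
Apply this for $k=s,\dots,s_0$. The path is then integrated against $p(z)\,dz$, which is the law of the signal given $Y_T$ and the ensembles before time $s_0$. ∎

For two paths $z,z'$ define
$$a_k=\big\langle z_k-z_k',\,Q^{-1}\big(f(z_{k-1})-f(z_{k-1}')\big)\big\rangle,\qquad\Theta_s=\prod_{k=s+1}^t\big(1-e^{-\max(a_k,0)}\big).$$

**Lemma A.4 (forgetting).**

*(a) Let $\Pi$ be a probability measure of the form $\prod_{k=s+1}^t\varphi_Q(z_k-f(z_{k-1}))\prod_{k=s}^t\mathsf m_k(dz_k)$. For bounded $\rho$ and $|g|\le1$,*
$$\big|\operatorname{Cov}_\Pi\big(\rho(z_s),g(z_t)\big)\big|\le\Pi^{\otimes2}\big(|\rho(z_s)-\rho(z_s')|\,\Theta_s\big).$$

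*(b) Assume $(\ast)$, and let $x'$ be a conditionally independent copy of the signal given $Y_T$. For $s_0\le s\le t$,*
$$\mathbb E\,\Theta_s(x,x')\le Ce^{-c(t-s)},\qquad\mathbb E\big[\mathbb E[\bar g\,|\,x_s,Y_T]^2\big]\le Ce^{-c(t-s)}.$$

**Proof.** (a) Twice the covariance is the $\Pi^{\otimes2}$-mean of $(\rho(z_s)-\rho(z_s'))(g(z_t)-g(z_t'))$. Put $e_k=e^{-\max(a_k,0)}$ and insert
$$1=\Theta_s+\sum_{k=s+1}^te_k\prod_{s<j<k}(1-e_j).$$
Exchanging $z_k$ and $z_k'$ multiplies the product of the two transition densities at step $k$ by $e^{-a_k}$. That product times $e_k$ is the smaller of its two versions, so it is invariant under the exchange. Exchanging the tails of the two paths from time $k$ on therefore preserves the weight of the $k$-th term and reverses the sign of $g(z_t)-g(z_t')$. Only the term with $\Theta_s$ survives.

(b) Let $s<t$. Both $x$ and $x'$ solve (5.2) with the gains in $(\ast)$ and the same data. Their noise vectors $\xi,\xi'$ are each standard Gaussian, although they are dependent. As in (A.3),
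$$\sum_{k=s+1}^t|a_k|\le C\sum_{k=s}^t\big(1+|x_k-x_k'|^2\big)\le C\big(t-s+\xi^\top A\xi+\xi'^\top A\xi'\big),$$
where $A=\sum_{k=s}^tA_k$. We have $\|A\|\le C$ and $\operatorname{tr}A\le C(t-s)$. By (3.1), the sum is at most $C'(t-s)$ outside an event of probability $2e^{-(t-s)}$. In that case Jensen's inequality gives
$$\Theta_s\le\exp\Big(-\sum_ke_k\Big)\le\exp\big(-(t-s)e^{-C'}\big).$$
For the second bound, apply (a) to the law of the signal given $Y_T$, with $\rho(z)=\mathbb E[\bar g|x_s=z,Y_T]$. ∎

**Lemma A.5 (sampling error).** *There is $r>2$, depending only on $L,\lambda$, for which (6.1) holds. Under $(\ast)$, also*
$$\|\Gamma_{\tau\wedge t}(\bar g)-\Gamma_{s_0-1}(\bar g)\|_r^2\le C/N.$$

**Proof.** For $s_0=0$ we have $M_{-1}=1$. For $s_0\ge1$, Lemma A.2 and Markov's inequality give
$$\mathbb E[1-M_{s_0-1}]=\mathbb P\big(\nu_{s_0-1}(x_{s_0-1})<1\big)\le CN^{-\alpha}+LN^{-2}.$$

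Take $r=(3+\alpha)/2$, so that $1<r-1<\alpha$. Let $g'$ be $1$ or $\bar g$, and put $\psi_s(z)=\mathbb E[g'|x_s=z,Y_T]$. Let $\phi_s$ be the density of the $z_s$-marginal of $\Gamma_{s-1}$. By the Markov property,
$$D_s:=\Gamma_s(g')-\Gamma_{s-1}(g')=\Lambda_s(\phi_s\psi_s)-\int\phi_s\psi_s.$$
Given $\mathcal F_{s-1}$, this is a sum of $N$ independent centred terms. By (3.2) and Hölder's inequality,
$$\mathbb E\big[|D_s|^r\,\big|\,\mathcal F_{s-1}\big]\le CN^{-r/2}\int\frac{\phi_s^r\,|\psi_s|^r}{(q_s^{\mathsf{mix}})^{r-1}}.$$

Under $\Gamma_{s-1}$, the conditional density of $z_s$ given the other coordinates is $\kappa_s$. So $\phi_s$ is a mixture of the densities $\kappa_s$, with total mass $M_{s-1}$. This mass is at most $2$ on $\{s\le\tau\}$. On that event, Jensen's inequality bounds the last integral by
$$4\,\Gamma_{s-1}\big((\kappa_s/q_s^{\mathsf{mix}})^{r-1}(z_s)\,|\psi_s(z_s)|^r\big).$$
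This expression is linear in $\Gamma_{s-1}$, so Lemma A.3 applies:
$$\mathbb E\big[|D_s|^r\mathbf 1_{s\le\tau}\big]\le CN^{-r/2}\,\mathbb E^*\big[\chi\,\mathbf 1_{\mathcal E_{s-1}\cap\mathcal E_s}W_s^{r-1}|\psi_s(x_s)|^r\big].\tag{A.4}$$

For $s\ge1$, we have $\nu_{s-1}(x_{s-1})\ge1$ wherever the integrand is nonzero. For $s>s_0$ this holds because one member equals $x_{s-1}$, and for $s=s_0$ it holds because of $\chi$. Pinning does not look into the future, so $(\eta_s,\epsilon_s,\eta_{s+1})$ is independent of $x_{s-1}$ and of the pinned ensembles and gains entering (A.4). Lemmas A.1 and A.2 now give, also for $s=0$,
$$\mathbb E^*\big[\chi\,\mathbf 1_{\mathcal E_{s-1}\cap\mathcal E_s}W_s^\alpha\big]\le C.$$

Apply Hölder's inequality to (A.4). Pinning does not affect the law of $\psi_s(x_s)$, and $|\psi_s|\le2$. Hence
$$\|D_s\mathbf 1_{s\le\tau}\|_r^2\le CN^{-1}\big(\mathbb E\,\psi_s(x_s)^2\big)^c.$$
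Sum over $s$ using (3.2). For $g'=1$ there are $t-s_0+1$ terms of size $C/N$. For $g'=\bar g$ the terms decay geometrically in $t-s$, by Lemma A.4(b). ∎

**Lemma A.6 (memory error).** *Assume $(\ast)$ and $1\le s_0<t$. There is an event $G'$ with $\mathbb P(G'^c)\le C/N$ such that*
$$\mathbb E\Big[\mathbf 1_{G'\cap\{M_t\ge1/2\}}\Big|\hat\pi(g)-\frac{\Gamma_t(g)}{M_t}\Big|\Big]\le CN^{C_2}e^{-c(t-s_0)},$$
*where $C_2$ depends only on $L,\lambda$.*

**Proof.** Let $G'$ be the event that $|\eta_{s_0}|^2\le C\log N$ and that $|x_k^{(i)}-x_k|^2\le C\log N$ for all $i$ and $k\in\{s_0-1,s_0\}$. For $C$ large, (A.3), (3.1) and Assumption 5.3 give $\mathbb P(G'^c)\le C/N$. We work on $G'\cap\{M_t\ge\frac12\}$.

Let $\mu\propto\chi\,\pi_{s_0-1}$ and $\mu'=\hat\pi_{s_0-1}$. If $\nu_{s_0-1}(z)\ge1$, then $z$ is within $\sqrt{\log N}$ of some member. So both measures are supported within $C\sqrt{\log N}$ of $x_{s_0-1}$. Let $u,u'$ lie in this ball and let $z$ be a member at time $s_0$. Assumption 5.1 and (5.3) give
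$$\Big|\log\frac{\varphi_Q(z-f(u))}{\varphi_Q(z-f(u'))}\Big|=\Big|\Big\langle z-\frac{f(u)+f(u')}2,\ Q^{-1}\big(f(u)-f(u')\big)\Big\rangle\Big|\le\frac{C_2}2\log N.$$
Consequently
$$\rho(z)=\frac{\int\varphi_Q(z-f(u))\,\mu'(du)}{\int\varphi_Q(z-f(u))\,\mu(du)}$$
lies between $N^{-C_2/2}$ and $N^{C_2/2}$ at all these members.

Let $\Pi$ be the marginal of $\Gamma_t/M_t$ on the times $s_0,\dots,t$. Unrolling the weights back to time $s_0-1$ shows that $\hat\pi(g)=\Pi(\rho(z_{s_0})g)/\Pi(\rho(z_{s_0}))$. By Lemma A.4(a),
$$|\hat\pi(g)-\Pi(g)|\le N^{C_2}\,\Pi^{\otimes2}(\Theta_{s_0})\le4N^{C_2}\,\Gamma_t^{\otimes2}(\Theta_{s_0}).$$

It remains to bound the mean of the right side. The function $\Theta_{s_0}$ vanishes as soon as $z_k=z_k'$ for some $k\in[s_0,t]$. If $\Phi\ge0$ is $\mathcal F_{k-1}$-measurable and vanishes on the diagonal, then
$$\mathbb E\big[\Lambda_k^{\otimes2}(\Phi)\,\big|\,\mathcal F_{k-1}\big]=\iint\Phi(z,z')\,\frac{\sum_{i\ne j}q_k^{(i)}(z)q_k^{(j)}(z')}{\sum_{i,j}q_k^{(i)}(z)q_k^{(j)}(z')}\,dz\,dz'\le\iint\Phi.$$
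Apply this for $k=t,\dots,s_0$ and use $\chi\le1$. We obtain $\mathbb E\,\Gamma_t^{\otimes2}(\Theta_{s_0})\le\mathbb E\,\Theta_{s_0}(x,x')$, and Lemma A.4(b) concludes. ∎

## Appendix B: Proof of Proposition 5.4

Suppose all gains satisfy $|K_ke|_Q\le C|e|_R$. Then the perturbations contribute at most $C(|\eta_k-\eta_k'|+|\tilde\epsilon_k-\tilde\epsilon_k'|_R)$ to $|z_k-z_k'|$. If earlier differences are damped geometrically, up to an additive constant per step, then the Cauchy–Schwarz inequality yields Definition 5.2. We check these two properties.

**(a)** We have $\hat C_t\preceq(1+2L^3)Q$. Hence
$$\|Q^{-1/2}K_tR^{1/2}\|\le(1+2L^3)\,\|Q^{1/2}H^\top R^{-1/2}\|\le C.$$
Since $f$ is bounded, earlier differences contribute only a constant.

**(b)** Differences are multiplied by $(I-KH)F$, up to a bounded term. A suitable $K$ exists because $(F,HF)$ is detectable whenever $(F,H)$ is.

**(c)** We have $|K_te|_Q\le\sigma\mu_m^{-1/2}|e|_R$ and
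$$I-K_tH=\sigma^2H^\top(C_t+R)^{-1}H+(I-H^\top H).$$
Thus $\|(I-K_tH)Q\|\le\mu_1\sigma^2/(\sigma^2+\vartheta)+\mu_{m+1}$. So $(I-K_tH)f$ is a contraction up to an additive constant.

**(d)** Let $V_k$ be the ensemble variance and $P_k=K_kR=(1-K_k)(a^2V_{k-1}+Q)$. Then $0<1-K_k\le\theta:=R/(Q+R)$, and
$$a^2(1-K_k)^2\le\frac{\theta P_k}{V_{k-1}+Q/a^2}.$$
Put $\zeta_k=P_k/(V_k+Q/a^2)$, which is at most $B:=\max(1,a^2R/Q)$. Then
$$\prod_{k=j+1}^ta^2(1-K_k)^2\le B\,\theta^{t-j}\prod_{k=j+1}^{t-1}\zeta_k.$$

Given the past, $(N-1)V_k$ is the squared norm of an isotropic Gaussian vector in $\mathbb R^{N-1}$ with nonzero mean allowed. The conditional mean of $V_k$ is $P_k\le R$. The Chernoff bound for noncentral chi-square variables gives $\mathbb P(\zeta_k>1\,|\,\text{past})\le e^{-cN}$.

Choose $\varepsilon>0$ with $\theta B^\varepsilon<1$. Consider the event that, for some $l\ge1$, more than $\varepsilon l$ of the variables $\zeta_{t-l},\dots,\zeta_{t-1}$ exceed $1$. Its probability is at most $\sum_{l\ge1}2^le^{-cN\varepsilon l}$, which is at most $N^{-2}$ for large $N$. Outside this event, the products above are at most $B(\theta B^\varepsilon)^{t-j}$. Small $N$ are covered by enlarging $L$. ∎

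## Appendix C: Auxiliary Results for the Proof of Theorem 7.1

Put $c_t^{(i)}=a(x_{t-1}^{(i)}-\bar x_{t-1})$. The points before resampling are
$$\tilde x_t^{(i)}=a\bar x_{t-1}+K_t\delta_t+u_t^{(i)},\qquad u_t^{(i)}=(1-K_t)\big(c_t^{(i)}+\eta_t^{(i)}\big)+K_t\tilde\epsilon_t^{(i)}.$$
Let $K_*=Q/(Q+R)$ and $\Sigma_*=K_*R$. Since $|c_t^{(i)}|^2\le Na^2V_{t-1}$, we have $(1-K_t)|c_t^{(i)}|\le\sqrt{NR}/2$. Given the past, the $u_t^{(i)}$ are thus independent Gaussians with bounded means and variance in $[\Sigma_*,Q+R]$. Systematic resampling uses the points $(U_t+i-1)/N$, with $U_t$ uniform on $(0,1)$.

**Lemma C.1 (collapse).** *There are variables $\Xi_t$ and $\sigma_t^2$ with the properties stated in the proof of Theorem 7.1.*

**Proof.** Put
$$\theta_t=\frac{K_t}Q-\frac{1-K_t}R=\frac{a^2V_{t-1}}{Q(a^2V_{t-1}+Q+R)}.$$
Let $b_t^{(i)}=K_tc_t^{(i)}/(Q\theta_t)$ if the target is individual and $\theta_t>0$, and let $b_t^{(i)}=0$ otherwise. With $\operatorname{sep}(u)=\min_{i\ne j}|u^{(i)}-u^{(j)}|$, define
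$$\Xi_t=\max_i\big(|\eta_t^{(i)}|+|\tilde\epsilon_t^{(i)}|\big)+\frac1{\min(U_t,1-U_t)}+\frac1{\operatorname{sep}(u_t)}+\frac1{\operatorname{sep}(u_t-b_t)}.$$
The vector $b_t$ is determined by the past, and the differences $u_t^{(i)}-u_t^{(j)}$ have bounded conditional densities. This gives the tail bound for $\Xi_t$. Also $|u_t^{(i)}|\le C\Xi_t$, which bounds the ensemble diameter.

If $\bar u_t$ is the mean of the resampled $u_t^{(i)}$, then
$$\delta_{t+1}=a(1-K_t)\delta_t-a(\bar u_t+\epsilon_t)+\eta_{t+1}+\epsilon_{t+1}.$$
This proves (7.1).

Up to a constant, the logarithm of the $j$-th individual target at $\tilde x_t^{(i)}$ is
$$-\frac{\big((1-K_t)\delta_t-u_t^{(i)}\big)^2}{2R}-\frac{\big(K_t\delta_t+u_t^{(i)}-c_t^{(j)}\big)^2}{2Q}.$$
The term quadratic in $\delta_t$ is common to all $i,j$. The linear term is $\delta_t\big(-\theta_tu_t^{(i)}+K_tc_t^{(j)}/Q\big)$.

In all six schemes, $\check q_t^{(i)}(\tilde x_t^{(i)})$ does not depend on $\delta_t$. Its logarithm is $O(\Xi_t^2)$, because the component variances lie in $[K_*^2R,Q+R]$.

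*Case $V_{t-1}=0$.* Then $\theta_t=0$ and $c_t=0$, so the normalized weights do not depend on $\delta_t$. Thus $V_t$ is a fixed function of the perturbations at time $t$ and of $U_t$. For every $t$, define $\sigma_t^2$ as the value of this function. In the present case $V_t=\sigma_t^2$.

*Case $V_{t-1}>0$.* Two members differ by at least $1/\Xi_{t-1}$, so $\theta_t\ge c\,\Xi_{t-1}^{-2}$. Put $\Xi=\Xi_{t-1}+\Xi_t$. For a mixture target, the sum over $j$ of $\exp(\delta_tK_tc_t^{(j)}/Q)$ does not depend on $i$. So in every scheme
$$\log w_t^{(i)}=\text{const}-\theta_t\delta_t\big(u_t^{(i)}-b_t^{(i)}\big)+O(\Xi^2).$$
If $|\delta_t|\ge C_*\Xi^5$, the largest log-weight exceeds all others by at least $(cC_*-C)\Xi^2$. For $C_*$ large, the other weights sum to less than $\min(U_t,1-U_t)/N$. Resampling then selects a single point, so $V_t=0$. This proves (7.2). ∎

**Lemma C.2 (spread after a collapse).** *For all six schemes and all $N\ge2$,*
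$$\mathbb E\sigma_t^2\le4Q\log\big(2e(1+R/Q)\big).$$

**Proof.** After a collapse, the $u^{(i)}$ are i.i.d. $\mathcal N(0,\Sigma_*)$. The weights $w^{(i)}$ are proportional to $v^{(i)}=\varphi_{\Sigma_*}(u^{(i)})/\check q^{(i)}(\tilde x^{(i)})$. Two applications of Jensen's inequality give
$$\sum_iw^{(i)}\frac{(u^{(i)})^2}{4\Sigma_*}\le\log\Big(\frac1N\sum_iv^{(i)}e^{(u^{(i)})^2/(4\Sigma_*)}\Big)-\frac1N\sum_i\log v^{(i)}.$$
By unbiasedness of importance sampling, the argument of the first logarithm has mean $\sqrt2$. Since $\check q^{(i)}\le(2\pi K_*^2R)^{-1/2}$, we also have $-\mathbb E\log v^{(i)}\le\frac12+\frac12\log(1/K_*)$. Hence
$$\mathbb E\sum_iw^{(i)}(u^{(i)})^2\le2\Sigma_*\log(2e/K_*).$$
Systematic resampling is unbiased, so $\mathbb E\sigma_t^2$ is at most $N/(N-1)\le2$ times this quantity. Finally, $\Sigma_*\le Q$ and $1/K_*=1+R/Q$. ∎
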